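# Three Turns Suffice: Optimal Obstacle-Free Motion of Multi-Speed Vehicles with Convex Control Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper introduces the Three-Turn Motion Model (TTM). In obstacle-free space, TTM loses no optimality for any first-order vehicle with one heading angle whose admissible velocities form a compact convex set independent of position. Speed, turn rate, side slip, climb rate and power may be coupled, and a uniform wind is allowed. It is proved that every path can be rearranged into at most three monotone changes of heading without altering its end point, duration or cost. For vehicles generated by finitely many modes, this yields the reachable set explicitly. In fixed dimension it also yields a steering algorithm, polynomial in the input length and $\log(1/\varepsilon)$, whose path ends within $\varepsilon$ of the goal and costs at most $\varepsilon$ more than the optimum.

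Two further results concern minimum time for planar, forward-moving vehicles in still air. First, the six Dubins path types, with speed varying along the turns, are sufficient whenever the envelope has no corner at its fastest straight motion. Second, for left–right symmetric vehicles with $k$ speeds, an optimal path is always expressible by radicals if $k\le3$. For every $k\ge4$ there are vehicles for which this fails on a set of goals of positive measure.

## I. Introduction

This paper introduces a motion model, TTM, for vehicles that control both their speed and their turn rate. A TTM path turns one way, sweeps the other way, and turns back, with the speed free to change throughout. In the absence of obstacles, these paths reach everything the vehicle can reach, in the same time and at the same cost. Once the two extreme headings and the final heading are fixed, their end points form a convex set. This structure makes optimal steering tractable for a whole class of vehicles at once, and it leads to the exact number of speeds at which closed-form solutions cease to exist.

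### A. Literature Review

Dubins [1] proved that six path types contain a fastest path for a constant-speed vehicle. Wolek, Cliff and Woolsey [2] allowed an interval of speeds with a speed-independent bound on the turn rate. They obtained 84 candidate types, which they solved numerically. Wilson, Gupta and Wettergren [3] proposed the Generalized Multi-Speed Dubins Motion Model (GMDM), which assigns one speed and one turn rate to each segment of a Dubins type. GMDM has closed-form solutions and full reachability, but it is not optimal. Pinsky et al. [4] considered a bound on lateral acceleration, also in wind, and found that computing optimal connections dominates the running time of their planner.

Other vehicles have been analyzed one at a time. The studies cover reverse motion [5], differential drives [6], wind [7], direction-dependent speed [8], turn penalties [9] and altitude [10], [11]. Path types with two straight segments appear in [8] and [9].

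The closest general theory is due to Furtuna, Balkcom and coauthors [12]–[14], who classified the minimum-time extremals of a planar rigid body with finitely many controls. Their bounds on the number of periods of an optimal non-rotating extremal are the nearest antecedent of Theorem 1. They reduce steering to one-dimensional searches, for which Wang and Balkcom [15] gave a sampling method with a guarantee. As reviewed in [16], the general algorithms are only known to be resolution complete. Extremals for general convex control sets were integrated in [17].

This paper borrows several ideas. The control line, the completion of a control set by straight modes, and the treatment of constant-rate turns come from [12]–[14]. Occupation measures [18] and set-valued integrals [19] are classical. Galois theory was applied to geometric optimization in [20], [21].

### B. Motivation

The motion model sought in [3] should choose speeds freely, be optimal, and be quick to evaluate. That paper leaves aside paths with more segments, speeds that vary within a segment, and altitude. Three questions follow. Are the Dubins types the right basis when speed and turn rate are coupled? Can the true optimum be computed efficiently without a new case analysis for each vehicle? Must a multi-speed model give up optimality in order to have closed-form solutions? This paper addresses all three in obstacle-free space.

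### C. Contributions

- Model development
  - Three monotone changes of heading suffice for every compact, convex, position-independent envelope (Theorem 1).
  - For planar forward motion in still air, the six Dubins types contain a time-optimal path if the envelope has no corner at its fastest straight motion (Theorem 2).
- Model solution, for finitely many modes
  - The reachable set is given explicitly, and it is attained without mixing modes (Theorem 3).
  - In fixed dimension, optimal steering to tolerance $\varepsilon$ takes time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 4).
- Limits of closed forms, for symmetric planar forward motion in still air
  - Radicals always suffice for up to three speeds, and in general they do not suffice for four or more (Theorem 5).

### D. Organization

Section II states the problem and Section III presents TTM. Section IV describes its reachable set, and Section V computes optimal paths. Section VI discusses scope and limitations, and Section VII concludes. Appendices A–D contain the proofs.

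## II. Problem Description

Let $\theta\in\mathbb R$ be the heading, not reduced modulo $2\pi$. Let $\xi\in\mathbb R^n$, $n\ge3$, consist of the position $z=x+iy$, any other accumulated quantities such as altitude or energy, and the elapsed time $\xi_n$. A *path* is a Lipschitz solution of

$$(\dot\xi,\dot\theta)\in F(\theta),\qquad \xi(0)=0,\quad\theta(0)=0. \tag{1}$$

Throughout, the *envelope* $F$ is $2\pi$-periodic and has a closed graph. Its values are nonempty, convex and uniformly bounded, and they satisfy $\dot\xi_n=1$. There are no obstacles. A dot between vectors or complex numbers denotes the real inner product.

Given a goal set $G\subset\mathbb R^n$ and a goal heading $\theta_g$, the objective is to end with $\xi\in G$ and $\theta\equiv\theta_g \pmod{2\pi}$ while minimizing one coordinate of $\xi$, called the *cost*. Arrival windows and energy budgets are conditions in $G$. So is a uniform wind $W$: if $z$ is measured relative to the air, reaching $z_g$ means $z+W\xi_n=z_g$.

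**Definition 1 (Library vehicle).** A library consists of modes $(w_j,g_j,\omega_j)\in\mathbb C\times\mathbb R^{n-2}\times\mathbb R$, $j=1,\dots,m$. Here $w_j$ is the body-frame velocity, $g_j$ lists the rates of the other coordinates, and $\omega_j$ is the turn rate. The envelope is

$$F(\theta)=\operatorname{conv}\{(f_j(\theta),\omega_j)\}_{j=1}^m,\qquad f_j(\theta)\triangleq(e^{i\theta}w_j,g_j).$$

A mode is *left*, *right* or *straight* according as $\omega_j>0$, $\omega_j<0$ or $\omega_j=0$. The library is assumed to be *complete*: each zero-turn-rate mixture of a left and a right mode is a mixture of straight modes. Adding at most $m^2$ such mixtures completes any library without changing $F$.

**Definition 2 (Multi-speed vehicle).** A multi-speed vehicle has $n=3$ and

$$\dot z=ve^{i\theta},\qquad\dot\theta=\omega,\qquad(v,\omega)\in\mathbb U,$$

where $\mathbb U\subset\{v>0\}$ is compact and convex and contains both signs of $\omega$. Its fastest straight speed is $v_s\triangleq\max\{v:(v,0)\in\mathbb U\}$. It is a *$k$-speed vehicle* if

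$$\mathbb U=\operatorname{conv}\{(v_j,\pm\omega_j)\}_{j=1}^k,\qquad v_j,\omega_j>0.$$

For these vehicles the goal is a pose $(z_g,\theta_g)$, the air is still, and the cost is time.

## III. TTM

### A. Motion Primitives

A *left turn* L has $\dot\theta>0$ almost everywhere, and a *right turn* R has $\dot\theta<0$ almost everywhere. A *straight segment* S has constant heading. A *left sweep* has $\dot\theta\ge0$, so it may contain straight segments. Unlike in GMDM, the control may vary within a primitive.

### B. Motion Model

**Definition 3 (TTM path).** Let $a\le0\le\phi\le b$. A TTM path with headings $(a,b,\phi)$ consists of a right turn from $0$ to $a$, a left sweep from $a$ to $b$, and a right turn from $b$ to $\phi$. Any of the three parts may be empty.

For a negative final heading, left and right are exchanged. The statements below are given for $\phi\ge0$, and the other case follows by reflection.

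**Theorem 1 (Three turns).** *If a path of (1) ends at $(\xi,\phi)$ with $\phi\ge0$, then some TTM path with*

$$b-a\le\max\{\phi,2\pi\} \tag{2}$$

*also ends at $(\xi,\phi)$. In particular, it has the same duration and cost.*

*Proof.* See Appendix A.

**Remark 1.** For $\phi\ge2\pi$, condition (2) leaves a single sweep. In general three parts are necessary, since the fastest Dubins paths that reverse the heading at the same position are of types RLR and LRL.

### C. Model Analysis

The next theorem shows when the six path types underlying GMDM are the right ones.

**Theorem 2 (Path types).** *A multi-speed vehicle has a time-optimal path to every goal pose of one of the types*

$$\mathrm{LSL,\ RSR,\ LSR,\ RSL,\ LRL,\ RLR,\ LSRSL,\ RSLSR},$$

*where segments may be empty and S has speed $v_s$. If $\mathbb U$ has only one supporting line at $(v_s,0)$, the first six types suffice.*

*Proof.* See Appendix A.

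The last condition holds for every $k$-speed vehicle, because $(v_s,0)$ is the midpoint of an edge.

## IV. Reachability Analysis

For a library vehicle, define the increments of $\xi$ per unit of turning angle,

$$\mathcal L(\theta)\triangleq\operatorname{conv}\Big\{\frac{f_j(\theta)}{\omega_j}:\omega_j>0\Big\},\qquad \mathcal R(\theta)\triangleq\operatorname{conv}\Big\{\frac{f_j(\theta)}{|\omega_j|}:\omega_j<0\Big\}.$$

Let $\mathcal S(a,b)$ be the convex cone, including $0$, generated by the vectors $f_j(\theta)$ with $\omega_j=0$ and $\theta\in[a,b]$. The integral of a set-valued function is the set of integrals of its measurable selections. Over a single point it is $\{0\}$.

**Theorem 3 (Reachable set).** *For a library vehicle, the end points $\xi$ of the TTM paths with headings $(a,b,\phi)$ form the closed convex set*

$$K(a,b,\phi)=\int_a^0\mathcal R+\int_a^b\mathcal L+\int_\phi^b\mathcal R+\mathcal S(a,b). \tag{3}$$

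*Each of its points is attained by a TTM path made of single-mode segments, at most $n$ of them straight and $O(n^2m)$ of them turning. A full revolution that is repeated identically is counted once.*

*Proof.* See Appendix B.

By Theorem 1, the set reachable with final heading $\phi$ is the union of the sets (3) over the pairs $(a,b)$ satisfying (2). This gives a formula for the minimum time.

**Corollary 1.** *Let $n=3$, and let the library have both left and right modes. For $p\in\mathbb C$ put*

$$\ell_p^\pm(\theta)\triangleq\min_{j:\,\pm\omega_j>0}\frac{1-p\cdot e^{i\theta}w_j}{|\omega_j|}.$$

*The least time to reach $z$ with final heading $\phi\ge0$ is*

$$\inf_{a,b}\ \sup_p\ \Big\{p\cdot z+\int_a^0\ell_p^-+\int_a^b\ell_p^++\int_\phi^b\ell_p^-\Big\}. \tag{4}$$

*Here $a\le0$ and $b\ge\phi$ satisfy (2), and $p\cdot e^{i\theta}w_j\le1$ for all straight modes $j$ and all $\theta\in[a,b]$.*

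*Proof.* The function $z\mapsto\inf\{T:(z,T)\in K(a,b,\phi)\}$ is proper, convex and lower semicontinuous. Its conjugate at $p$ is the support function of (3) at $(p,-1)$. Fenchel–Moreau duality gives the inner supremum in (4). ∎

## V. Computation of Optimal Paths

### A. Steering in Polynomial Time

An *instance* consists of:

- a rational library and a cost coordinate;
- a heading $\theta_g\in[0,2\pi)$ that is rational or a rational multiple of $\pi$;
- a bound $D$, written in binary, and a goal set $G\subset[-D,D]^n$.

The set $G$ is given by a Boolean combination of polynomial inequalities with rational coefficients, with degrees written in unary. Let $J^*$ be the infimum of the cost over the paths that reach the goal exactly, with $J^*=\infty$ if there are none.

**Theorem 4 (Polynomial-time steering).** *Fix $n$. There is a deterministic algorithm that takes an instance and $\varepsilon\in(0,1)$, uses a number of bit operations polynomial in the input length and $\log(1/\varepsilon)$, and does one of the following.*

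1. *It correctly reports that no path reaches the goal.*
2. *It returns a TTM path of single-mode segments that has final heading $\theta_g$ modulo $2\pi$, ends within $\varepsilon$ of $G$, and costs at most $J^*+\varepsilon$.*

*The path is listed by its modes, switching headings and straight durations. A repeated revolution is written once, with its multiplicity.*

*Proof.* See Appendix C.

**Remark 2.** Removing the tolerance on the end point meets a known barrier. Let the $w_j$ be the vertices of a convex polygon, and let every $\omega_j=1$. By (3) and Cauchy's perimeter formula, one revolution reaches the disk whose radius is the perimeter. The least time to $z_g=d>0$, $\theta_g=0$ is thus $2\pi$ if $d$ is at most the perimeter, and at least $4\pi$ otherwise. Distinguishing these cases compares a sum of square roots with a rational number, for which no polynomial-time algorithm is known.

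### B. Closed-Form Solutions

The *modes* of a $k$-speed vehicle are the vertices of $\mathbb U$ and the control $(v_s,0)$. Let $\mathbb F$ be the field generated by $v_j,\omega_j,x_g,y_g,\cos\theta_g$ and $\sin\theta_g$.

**Definition 4 (Solvability).** A path with finitely many constant-control segments is *solvable by radicals* if $x,y,\cos\theta,\sin\theta$ at its switches can be obtained from $\mathbb F$ by arithmetic and the extraction of complex roots. It is *solvable by square roots* if square roots suffice.

The segment durations then follow from square roots and inverse trigonometric functions, as in GMDM. Call a $k$-speed vehicle *proper* if all $2k$ points are vertices of $\mathbb U$, the speeds satisfy $v_1>\dots>v_k$, and the radii $r_j\triangleq v_j/\omega_j$ satisfy $r_1>\dots>r_k$. Proper vehicles form a nonempty open set of parameters.

**Theorem 5 (Three speeds).**

*(a) If $k\le3$, every $k$-speed vehicle has, for every goal pose, a time-optimal path that is solvable by radicals. The path consists of modes, and its number of segments is bounded by an absolute constant. If $k\le2$, square roots suffice.*

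*(b) Let $k\ge3$, and take a proper $k$-speed vehicle whose parameters are algebraically independent over $\mathbb Q$, as almost all are. For almost every goal in some nonempty open set, no time-optimal path is solvable by square roots. If $k\ge4$, none is solvable by radicals.*

*Proof.* See Appendix D.

## VI. Practical Considerations

The paths in Theorems 3, 4 and 5(a) never mix modes. These results therefore extend to any nonconvex envelope that contains a complete library and lies in its convex hull. An example is the aircraft model $|\omega|\le A_{\rm lat}/v$, $v\in[v_{\min},v_{\max}]$, of [4], whose convex hull is a 2-speed envelope. Its optimal paths need only square roots in still air, and Theorem 4 computes them in wind.

Theorem 4 is a complexity result. It uses quantifier elimination, its exponent is large, and it has not been implemented. For onboard use, (4) is a more natural starting point, since it is a search over two angles of a concave maximization in two variables.

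As in GMDM, the controls may jump. Moreover, the rearrangement in Theorem 1 moves the intermediate points of a path. It therefore does not preserve obstacle avoidance or the position-dependent risk cost of [3]. Among obstacles, TTM serves as the local connection of a higher-level planner.

## VII. Conclusions and Future Work

For convex position-independent envelopes, three monotone changes of heading reproduce every reachable end point. For library vehicles in fixed dimension, this leads to optimal steering within tolerance $\varepsilon$ in polynomial time. For $k$-speed vehicles, time-optimality is always compatible with solutions by radicals exactly when $k\le3$. Open directions include a fast certified implementation, bounded acceleration, and guarantees for time-risk planning among obstacles.

## Appendix

### A. Structure Proofs

#### 1) Proof of Theorem 1

Write the points of the graph of $F$ as $(\theta,\zeta,\omega)$, where $(\zeta,\omega)\in F(\theta)$. For a finite measure $\mu$ on this graph, define its *flux* as the $\theta$-marginal of the signed measure $\omega\mu$. Let $\Lambda_I$ denote Lebesgue measure restricted to $I$.

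**Lemma 1.** *Suppose $\mu$ lies over $[\alpha,\beta]$ and has flux $\Lambda_{[\alpha,\beta]}$. Then there is a left sweep from $\alpha$ to $\beta$ along which $\xi$ increases by $\int\zeta\,d\mu$. If $\omega>0$ holds $\mu$-almost everywhere, the sweep is a left turn. The mirror statement holds for flux $-\Lambda_{[\alpha,\beta]}$.*

*Proof.* Let $\nu$ be the $\theta$-marginal of $\mu$, and let $\tau$ be its mass. Let $(\bar\zeta,\bar\omega)(\theta)$ be the conditional mean of $(\zeta,\omega)$ given $\theta$. It lies in $F(\theta)$ for $\nu$-almost every $\theta$, because $F(\theta)$ is closed and convex. The flux condition reads $\bar\omega\nu=\Lambda_{[\alpha,\beta]}$. In particular, $\bar\omega=0$ at the atoms of $\nu$.

Put $\vartheta(t)=\inf\{\theta\ge\alpha:\nu([\alpha,\theta])\ge t\}$ for $0\le t\le\tau$. This nondecreasing function maps $\Lambda_{[0,\tau]}$ to $\nu$. It maps $\Lambda_{[0,t]}$ to the restriction of $\nu$ to $[\alpha,\vartheta(t))$, plus possibly part of an atom at $\vartheta(t)$. Hence

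$$\int_0^t\bar\omega(\vartheta(t'))\,dt'=\vartheta(t)-\alpha .$$

At $t=\tau$ the left side equals $\beta-\alpha$. Thus $\vartheta$ runs from $\alpha$ to $\beta$ and solves $\dot\vartheta=\bar\omega(\vartheta)$. With $\dot\xi=\bar\zeta(\vartheta)$, this is an admissible sweep whose increment is $\int\bar\zeta\,d\nu=\int\zeta\,d\mu$. If $\omega>0$ almost everywhere, then so is $\bar\omega$. ∎

Let the given path have duration $T$ and heading range $I\supset[0,\phi]$. If $|I|\le\max\{\phi,2\pi\}$, put $[a,b]=I$. Otherwise choose $[0,\phi]\subset[a,b]\subset I$ with $b-a=\max\{\phi,2\pi\}$.

Let $\mu$ be the image of $\Lambda_{[0,T]}$ under $t\mapsto(\theta,\dot\xi,\dot\theta)$. For bounded Borel functions $g$,

$$\int_{t_1}^{t_2}g(\theta)\dot\theta\,dt=\int_{\theta(t_1)}^{\theta(t_2)}g. \tag{5}$$

So $\mu$ has flux $\Lambda_{[0,\phi]}$.

Let $\sigma$ be the $\theta$-marginal of $\max\{-\omega,0\}\mu$. Apply (5) between time $0$ and a time at which $\theta=a$. This gives $\sigma(B)\ge|B|$ for Borel sets $B\subset(a,0)$. Applying (5) between a time at which $\theta=b$ and time $T$ gives the same inequality for $B\subset(\phi,b)$. Therefore $\Lambda_{(a,0)\cup(\phi,b)}=\chi\sigma$ for a Borel function $0\le\chi\le1$. Define

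$$\mu_1=\chi(\theta)\mathbf 1_{\{a<\theta<0,\ \omega<0\}}\,\mu,\qquad \mu_3=\chi(\theta)\mathbf 1_{\{\phi<\theta<b,\ \omega<0\}}\,\mu,$$

and $\mu_2=\mu-\mu_1-\mu_3\ge0$. The fluxes of $\mu_1,\mu_2,\mu_3$ are $-\Lambda_{[a,0]}$, $\Lambda_{[a,b]}$ and $-\Lambda_{[\phi,b]}$, respectively.

If $\mu_2$ has mass outside $[a,b]$, then $b-a\ge2\pi$. Move that mass into $[a,b]$ by shifting $\theta$ through multiples of $2\pi$. By periodicity it stays on the graph. Its flux is the zero measure, so the flux of $\mu_2$ is unchanged, and so is $\int\zeta\,d\mu_2$.

Lemma 1 now converts $\mu_1,\mu_2,\mu_3$ into the three parts of a TTM path. Their total increment is $\int\zeta\,d\mu=\xi(T)$. ∎

#### 2) Extremals of a multi-speed vehicle

By Pontryagin's principle [22], a time-optimal path has a constant $p\in\mathbb C$ and a function $\lambda(t)$, never both zero, with $\dot\lambda=-v\,p\cdot ie^{i\theta}$. Its control maximizes $v\,p\cdot e^{i\theta}+\lambda\omega$ over $\mathbb U$, and the maximum is a constant $H\ge0$.

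If $p=0$, the path is one turn at a constant extreme rate. Otherwise scale to $|p|=1$, and use coordinates $(X,Y,\Theta)$ whose $X$-axis has direction $p$. Then $\dot\lambda=v\sin\Theta=\dot Y$. Place this axis, the *control line*, so that $\lambda=Y$. Thus

$$v\cos\Theta+\omega Y=\max_{(v',\omega')\in\mathbb U}(v'\cos\Theta+\omega'Y)=H. \tag{6}$$

In particular, $v_s\cos\Theta\le H$. Call a time or a heading *critical* if equality holds.

**Lemma 2.** *Let $p\ne0$. An interval of noncritical times is a turn. A critical interval of positive length is a straight segment at speed $v_s$, and it requires $H>0$. If $\mathbb U$ has only one supporting line at $(v_s,0)$, it requires $H=v_s$.*

*Proof.* If a maximizer has $\omega=0$, then $v\cos\Theta=H\ge0$, so the time is critical. The set of maximizers is convex and upper semicontinuous in time. Hence $\omega$ has one strict sign on a noncritical interval.

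On a critical interval $\Theta$ is constant, so $\omega=0$. If $H>0$, then (6) gives $v=v_s$. If $H<v_s$, then $\sin\Theta\ne0$ and $Y$ varies. For $H=0$ this is impossible, because (6) with $\cos\Theta=0$ forces $Y=0$. For $0<H<v_s$, different values of $Y$ in (6) give different supporting lines at $(v_s,0)$. ∎

#### 3) Proof of Theorem 2

Every pose is reachable by an LSL path of one fixed radius. A time-optimal path therefore exists, by Filippov's theorem [22]. By Theorem 1 and reflection, take it to be a TTM path satisfying (2) with $\phi\ge0$.

Suppose $a<0$ and $b-a=2\pi$. Cut the sweep at heading $0$. Run its second piece, then its first piece, then the first right turn, and then the last right turn. Shift the headings of the two middle pieces by $2\pi$. The result is a TTM path with headings $(0,2\pi,\phi)$ and the same end point. So we may assume that $a<0$ implies $b-a<2\pi$.

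If $p=0$ or $H>v_s$, the path is a single turn.

If $H<v_s$, then $\Theta$ stays in one interval on which $\cos\Theta\le H/v_s$, and only its two ends are critical. The sweep is monotone, so by Lemma 2 it has the form SLS. The path is RSLSR, and it is RLR if the supporting line is unique.

If $H=v_s$, the critical headings are congruent modulo $2\pi$. All straight segments are then parallel, and they can be gathered at the last critical heading of the sweep. A junction between the sweep and a nonempty right turn is critical, by Lemma 2. If $a<0$, then $a$ is the only critical heading in $[a,b]$, and the path is RSL. If $a=0$, the path is LSR when $b>\phi$ and LSL when $b=\phi$. ∎

### B. Reachability Proofs

**Lemma 3.** *Let $J$ be an interval of length at most $2\pi$, and let $\gamma_1,\dots,\gamma_l>0$ have sum $1$. Then $J$ can be partitioned into sets $J_1,\dots,J_l$, made of at most $4l$ intervals in all, such that*

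$$\int_{J_j}(1,\cos\theta,\sin\theta)\,d\theta=\gamma_j\int_J(1,\cos\theta,\sin\theta)\,d\theta .$$

*Proof.* After a shift, $J=[-u,u]$ with $u\le\pi$. Take the sets symmetric about $0$, which settles the sine. On $[0,u]$, slide a window of measure $\gamma_ju$ along the part not yet assigned. The cosine is decreasing, so at some position its mean over the window equals its mean over that part. Assign this window to $J_j$. The remainder keeps the same mean, and each step adds at most two cut points in $[0,u]$. ∎

*Proof of Theorem 3.* On the sweep, completeness lets us replace each right mode in the mixture, together with a balancing share of left modes, by straight modes. So the control is a measurable mixture of left and straight modes, with weights $\gamma_j(t)$.

The straight modes contribute a point of $\mathcal S(a,b)$. For the left modes, the images of the measures $\gamma_j\omega_j\,dt$ under $\theta$ are nonnegative and sum to $\Lambda_{[a,b]}$, by (5). They therefore have densities $\hat\gamma_j$ with sum $1$, and they contribute

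$$\int_a^b\sum_j\hat\gamma_j\,\frac{f_j}{\omega_j}\,d\theta\in\int_a^b\mathcal L.$$

The two right turns are treated in the same way. Hence every end point lies in (3).

For the converse, let $I$ be an interval of length at most $2\pi$. A *schedule* divides $I$ into at most $2m-1$ intervals and assigns a left mode to each. The increments of all schedules form a compact set $P\subset\int_I\mathcal L$.

For $p\in\mathbb R^n$, each function $p\cdot f_j/\omega_j$ has the form $A\cos\theta+B\sin\theta+C$. Two distinct such functions agree at most twice in the interior of $I$. The upper envelope of $m$ continuous functions with this property has at most $2m-1$ pieces [23]. Thus $P$ and the convex set $\int_I\mathcal L$ have the same support function, and $\int_I\mathcal L=\operatorname{conv}P$.

By Carathéodory's theorem, each point of this set is a mixture of $n+1$ schedules. Their common refinement has $O(nm)$ intervals, each carrying constant weights on at most $n+1$ modes. Lemma 3 replaces each interval by $O(n)$ single-mode segments with the same increment. The same argument applies to $\mathcal R$.

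By periodicity and convexity, the integral over $N$ full revolutions is $N$ times the integral over one. So one revolution can be repeated. Finally, a point of $\mathcal S(a,b)$ is a nonnegative combination of at most $n$ generators. Each becomes a straight segment, inserted when the sweep first meets the corresponding heading modulo $2\pi$.

The integrals in (3) are compact. The cone is closed, since it is generated by a compact subset of $\{\xi_n=1\}$. Hence (3) is closed and convex. ∎

### C. Proof of Theorem 4

We use the following fact [24]. For a fixed number of real variables, one can list the sign patterns attained by a family of polynomials, eliminate quantifiers, and approximate a point of a nonempty semialgebraic set. The time is polynomial in the formula length, the degrees, the coefficient lengths and the number of bits requested.

It suffices to solve the feasibility problem: either report correctly that $G$ is unreachable, or return a path ending within $\varepsilon/2$ of $G$. Indeed, apply this to $G\cap\{\text{cost}\le c\}$ and bisect on $c\in[-D-1,D]$. Stop when an unreachable level and a level with a returned path differ by at most $\varepsilon/2$. That path costs at most $J^*+\varepsilon$. Put $\eta=\varepsilon/(40n)$.

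*Step 1: Two families of convex sets.* By reflection it is enough to treat $\phi=\theta_g+2\pi N$, where $0\le N\le D\max_j|\omega_j|$. Theorems 1 and 3 leave two families of sets $K_\kappa$.

- For $N=0$, take (3) with the parameter $\kappa=(a,b-\theta_g)\in[-7,0]\times[0,7]$.
- For $N\ge1$, take $N\int_0^{2\pi}\mathcal L+\int_0^{\theta_g}\mathcal L+\mathcal S(0,2\pi)$ with the parameter $\kappa=N$.

Omit parameter values that require a turning direction absent from the library. Replace each cone by its part with time coordinate at most $D$. This makes $K_\kappa$ compact without changing $K_\kappa\cap G$.

The support function $h(\kappa,p)$ of $K_\kappa$ is then a sum of at most four terms of the forms

$$\int_\alpha^\beta\max_j\varphi_j(\theta)\,d\theta,\qquad D\max\Big\{0,\ \max_j\max_{\theta\in[\alpha,\beta]}\varphi_j(\theta)\Big\}, \tag{7}$$

one of which may be multiplied by $N$. Here $[\alpha,\beta]\subset[-7,14]$, and $\varphi_j=A_j\cos\theta+B_j\sin\theta+C_j$ has coefficients linear in $p$.

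*Step 2: Approximating the support function.* Call a function of $(\kappa,p)$ *explicit* if we can compute in polynomial time a list of polynomials and, for each sign pattern it attains, a rational function that equals the function there. By the fact above, sums, maxima and sorted lists of polynomially many explicit functions are explicit. So are products, quotients and compositions of two. These operations will be nested only to a bounded depth.

Let $\delta>0$ have polynomial bit length. Taylor polynomials give piecewise polynomial $\delta$-approximations, of polynomial size, to sine and cosine on $[-7,14]$ and to the arctangent on $[-1,1]$. The latter gives the argument of a nonzero complex number modulo $2\pi$. For the square root on $[0,2]$, use $0$ below $\delta^2$ and a Taylor polynomial on each dyadic interval above it.

Consider a difference $\varphi_j-\varphi_l=A\cos\theta+B\sin\theta+C$. If $A^2+B^2\le C^2$, it does not change sign. Otherwise divide it by $\max\{|A|,|B|\}$. Its zeros modulo $2\pi$ are

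$$\arg(A+iB)\pm\arg\Big(-C+i\sqrt{A^2+B^2-C^2}\Big),$$

and both complex numbers have modulus in $[1,\sqrt2]$. So the $O(m^2)$ sign changes in $[-7,14]$ have explicit $O(\delta)$-approximations. Clip these to $[\alpha,\beta]$, include the two ends, and sort them as $\theta_1\le\theta_2\le\cdots$.

On $[\theta_l,\theta_{l+1}]$, one $\varphi_j$ is maximal except within $O(\delta)$ of the ends. Therefore

$$\sum_l\max_j\int_{\theta_l}^{\theta_{l+1}}\varphi_j \tag{8}$$

is within $O(m^2\delta\max_j\|\varphi_j\|_\infty)$ of the integral in (7). Each integral in (8) is elementary. In the second expression of (7), each inner maximum occurs at an end of the interval or at $\arg(A_j+iB_j)$ modulo $2\pi$. Approximate the constants $\theta_g$ and $\pi$ as well. For a suitable $\delta$, we obtain an explicit $\tilde h$ with

$$|\tilde h(\kappa,p)-h(\kappa,p)|\le\eta\qquad(|p|\le1).$$

*Step 3: Choosing the parameter.* Consider the formula

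$$\xi\in G\quad\text{and}\quad\forall p\ \big(|p|\le1\Rightarrow p\cdot\xi\le\tilde h(\kappa,p)+\eta\big). \tag{9}$$

It has at most $2n+2$ variables. It holds whenever $\xi\in G\cap K_\kappa$, and it implies $\operatorname{dist}(\xi,K_\kappa)\le2\eta$.

For the first family, decide directly whether (9) has a solution. For the second, treat $N$ as real and eliminate $\xi$ and $p$. This leaves polynomially many intervals with algebraic ends, which are tested for an admissible integer.

If neither family has a solution, in either direction of rotation, then $G$ is unreachable. Otherwise round a solution. Since $h$ is Lipschitz in $(a,b)$ with a constant of polynomial bit length, we obtain rational $\kappa$ and $\xi$ with

$$\operatorname{dist}(\xi,G)\le\eta,\qquad\operatorname{dist}(\xi,K_\kappa)\le3\eta.$$

*Step 4: Recovering a path.* For rational $p$ with $|p|\le1$, the maximizers found in Step 2 specify modes, switching headings and at most one straight segment. With $\delta$ small enough, they give a path with end point $y\in K_\kappa$ and $p\cdot y\ge h(\kappa,p)-\eta$. Compute a rational $\tilde y$ within $\eta$ of $y$. Then

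$$p\cdot(\xi-\tilde y)\le5\eta.$$

Run the ellipsoid method [25] on the unit ball. Cut off each query $p$ in the ball by the half-space $\{p':p'\cdot(\xi-\tilde y)\ge6\eta\}$. Let $\Gamma$ be an a priori bound, of polynomial bit length, on $|\xi-\tilde y|$. After polynomially many steps, the part of the unit ball that satisfies all cuts contains no ball of radius $\min\{1/8,\eta/\Gamma\}$.

It follows that $\xi$ is within $8\eta$ of the convex hull of the points $\tilde y$ produced. Otherwise a unit vector $p_0$ would satisfy $p_0\cdot(\xi-\tilde y)>8\eta$ for all of them. The ball of the stated radius about $7p_0/8$ would then satisfy every cut.

A linear program now finds a convex combination of the $\tilde y$ within $8\eta$ of $\xi$ in each coordinate. Mix the corresponding turning schedules with these weights, and multiply the straight durations by them. Apply Lemma 3 to return to single modes, locating its windows by bisection with total error at most $\eta$. The resulting path ends within $(8\sqrt n+3)\eta\le\varepsilon/2$ of $G$. ∎

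### D. Solvability Proofs

An arc with signed radius $r=v/\omega$ has center $c=z+ire^{i\theta}$. At a switch from $(r,\omega)$ to $(r',\omega')$, the center moves by the *step*

$$c'-c=i(r'-r)e^{i\theta}. \tag{10}$$

Suppose a path begins and ends with arcs. Their centers $c_0$ and $c_f$ are determined by their modes and the two given poses. Put $d=|c_f-c_0|$. If all switching headings are known and there is at most one straight segment, the switching positions follow rationally, working inward from both ends.

Consider an optimal path with $p\ne0$. By (6), each center has $Y$-coordinate $H/\omega$.

*The case $H=0$.* There are no straight segments, by Lemma 2. Equation (6) forces the least turning radius $r_{\min}$, and optimality forces the fastest mode of that radius. We may take $\Theta\in[\pi/2,3\pi/2]$, and switches occur only at the ends of this interval. So inner arcs have angle $\pi$, and every step equals $-2r_{\min}p$.

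*The case $H>0$.* An edge of $\mathbb U$ is the set of maximizers in (6) for at most one value of $(\cos\Theta,Y)$. Hence, along a turn, the control is a vertex except at isolated headings. Consecutive arcs use the two ends of an edge, and (10) gives

$$(r'-r)\cos\Theta=H\Big(\frac1{\omega'}-\frac1\omega\Big),\qquad r'\ne r. \tag{11}$$

With $s\triangleq H^2$, the $X$-component of the step across an edge $e$ is

$$-(r'-r)\sin\Theta=\pm\sqrt{A_e-B_es}, \tag{12}$$

where $A_e=(r'-r)^2$ and $B_e=(1/\omega'-1/\omega)^2$. The rear edge, whose outward normal is $(-1,0)$, never occurs because it would give $H<0$. Up to reflection, at most $k$ edges remain, and mirror edges have the same $A_e$ and $B_e$.

#### 1) Proof of Theorem 5(a)

An optimal sweep cannot contain two full revolutions. The first could be deleted, and its displacement made up faster by a straight segment at top speed inserted in the second. So the path constructed for Theorem 2 turns through at most $4\pi$ in all.

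*Constant-rate turns.* Suppose some optimal path turns at the extreme rate throughout, say to the left through the angle $\phi<4\pi$. Its radius $\rho(\theta)$ lies in an interval $[r',r'']$ whose ends are radii of modes. Any profile in this interval with $\int_0^\phi\rho e^{i\theta}d\theta=z_g$ is optimal.

By weak compactness, choose a profile that equals $r'$ on the longest possible initial interval $[0,\alpha]$. If $\alpha=\phi$, the path is one arc. Otherwise put $\Delta=r''-r'$. The vector $\int_\alpha^\phi(\rho-r')e^{i\theta}d\theta$ lies on the boundary of the convex set

$$\Big\{\int_\alpha^\phi ue^{i\theta}d\theta:0\le u\le\Delta\Big\},$$

since an interior point would stay in this set when $\alpha$ is slightly increased. So for some $\psi$, beyond $\alpha$ we have $\rho=r''$ where $\cos(\theta-\psi)>0$ and $\rho=r'$ elsewhere.

Regard the path as starting with an $r'$-arc, possibly empty. It switches at $\alpha$, and its $l\le4$ later switches are $\pi$ apart. By (10), the later steps are all equal. Thus

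$$c_f-c_0=e_0+le_1,\qquad|e_0|=|e_1|=\Delta.$$

If $d>0$, square roots determine the steps. If $d=0$, then $l=1$, and the profile $\rho\equiv r'$ reaches the goal. This contradicts $\alpha<\phi$.

*All other goals.* Now every optimal path has $p\ne0$. By the two cases above, the path of Theorem 2 consists of a bounded number of mode segments. Among all optimal paths made of modes, take one with the fewest segments. Assume it has at least two. If its multiplier has $H=0$, then $p=-(c_f-c_0)/d$ and we are done. So let $H>0$.

By Lemma 2, a straight segment requires $H=v_s$ and has direction $p$. Parallel straight segments can be merged, so there is at most one. If it comes first or last, then $p$ is known.

Otherwise the path begins and ends with arcs, and $d>0$. Indeed, $c_0=c_f$ would give equal turn rates $\omega_0=\omega_f$ on these arcs. Rotating the intermediate segments about the common center would preserve the travel time until an end arc vanished, contrary to minimality. Hence $H$ determines $p$ by square roots, through

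$$ip\cdot(c_f-c_0)=H\Big(\frac1{\omega_f}-\frac1{\omega_0}\Big),\qquad|p|=1.$$

Given $p$ and $H$, equation (11) gives the switching headings by square roots. It remains to find $s$ when there is no straight segment.

Summing (12) along the path gives

$$\sum_en_e\sqrt{A_e-B_es}\ \pm\sqrt{d^2-(1/\omega_f-1/\omega_0)^2s}=0, \tag{13}$$

with integers $n_e$ and at most $k+1$ radicands. If a radicand vanishes, then $s\in\mathbb F$. Otherwise collect proportional radicands and drop zero terms. This yields

$$\sum_{j=1}^lC_j\sqrt{1-Q_js}=0,\qquad l\le k+1.$$

The $Q_j\in\mathbb F$ are distinct, and the $C_j\ne0$ are obtained from $\mathbb F$ by square roots. The value $l=1$ is impossible.

If $l\ge2$, multiply the left side over the $2^{l-1}$ choices of relative signs. The product is a polynomial in $s$ of degree at most $2^{l-2}\le2^{k-1}$. It is not zero, because the functions $\sqrt{1-Q_js}$ are linearly independent: up to nonzero factors, their Taylor coefficients form a Vandermonde matrix. The degree is at most $4$ for $k=3$ and at most $2$ for $k\le2$, as required.

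If $l=0$, equation (13) holds identically. Decrease $s$ to $0$, keeping the modes and the signs in (12). The steps defined by (11) and (12) still sum to a vector of length $d$. Rotate them so that this vector is $c_f-c_0$. We obtain a continuous family of paths between the given poses, as long as no arc vanishes.

Number the arcs consecutively, with signed radii $r^{(j)}$, rates $\omega^{(j)}$ and switching headings $\theta_j(s)$. Differentiate the constant sum of the steps (10), take its component along the current $p$, and use (11):

$$0=\sum_j(r^{(j+1)}-r^{(j)})\cos\Theta_j\,\frac{d\theta_j}{ds}=H\sum_j\Big(\frac1{\omega^{(j+1)}}-\frac1{\omega^{(j)}}\Big)\frac{d\theta_j}{ds}=-H\,\frac{dT}{ds}.$$

So the travel time $T$ is constant, and by minimality no arc vanishes. At $s=0$ all steps are parallel to $c_f-c_0$. That optimal path is solvable by square roots. ∎

#### 2) Proof of Theorem 5(b)

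Write $\mathrm L_j$ and $\mathrm R_j$ for the modes $(v_j,\pm\omega_j)$. Put

$$t_j=1/\omega_j,\qquad\rho_j=r_j-r_{j+1},\qquad\tau_j=t_j-t_{j+1}.$$

*Step 1: An open set of goals.* Fix a small $\alpha>0$. Consider the paths $\mathrm L_k\mathrm S\mathrm R_k$ whose two angles are near $\alpha$ and whose straight length is small and positive. Their end poses fill an open set. Indeed, varying the three parameters rotates the end pose about $c_0$, translates it along S, and rotates it about $c_f$. These motions are independent when S has positive length.

An optimal path to such a goal takes time $O(\alpha)$, so $|\theta|=O(\alpha)$ along it. Regard $u=\sin\theta$ as a function of $x$. Then $du/dx$ is the curvature $\omega/v$, which is at most $1/r_k$ in absolute value, and

$$y_g=\int_0^{x_g}\frac{u}{\sqrt{1-u^2}}\,dx.$$

For the limiting path $\mathrm L_k\mathrm R_k$ with both angles $\alpha$, the function $u$ is a tent with slopes $\pm1/r_k$. This tent is the unique maximizer of the integral among $1/r_k$-Lipschitz functions that vanish at both ends. By the Arzelà–Ascoli theorem, the functions $u$ of optimal paths converge to the tent as the goal tends to the limiting pose.

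Shrink the open set accordingly. Then every optimal path has curvature above $1/r_{k-1}$, and below $-1/r_{k-1}$, on sets of positive measure. Take a goal in this set for which $x_g$, $y_g$ and $\tan(\theta_g/2)$ are algebraically independent over the field of the vehicle parameters. Almost every goal has this property.

*Step 2: The optimal mode sequence.* Consider any optimal path. It turns both ways, so $p\ne0$. If $H=0$, it has just two arcs, since inner arcs would have angle $\pi$. Then $d=2r_k$, which contradicts algebraic independence. So $H>0$, and the path uses both $\mathrm L_k$ and $\mathrm R_k$.

Between these two modes, the set of maximizers in (6) crosses every edge of $\mathbb U$ except the rear one. By (11), $\cos\Theta$ takes both values $Hq_0$ and $Hq_1$, where

$$q_0=t_1/r_1\ne q_1=\tau_1/\rho_1.$$

If $\sin\Theta$ vanished anywhere, then $\cos\Theta$ would stay within $O(\alpha^2)$ of $1$ or of $-1$. This would give $q_1/q_0=1+O(\alpha^2)$, which is false for small $\alpha$.

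So $\sin\Theta$ has constant sign, and $Y$ is strictly monotone. Each edge is therefore crossed exactly once. The path is

$$\mathrm L_k\cdots\mathrm L_1\mathrm R_1\cdots\mathrm R_k$$

or the same sequence reversed, and correspondingly $d=|z_g\mp ir_k(1+e^{i\theta_g})|$. Equation (13) becomes

$$\sqrt{r_1^2-t_1^2s}-\sum_{j=1}^{k-1}\sqrt{\rho_j^2-\tau_j^2s}\ \pm\sqrt{d^2/4-t_k^2s}=0. \tag{14}$$

*Step 3: The Galois group.* Define

$$\Pi(X_0,\dots,X_k)\triangleq\prod_{\pm}\big(\sqrt{X_0}\pm\sqrt{X_1}\pm\dots\pm\sqrt{X_k}\big).$$

This is a homogeneous polynomial of degree $M=2^{k-1}$. It is irreducible over $\mathbb C$, because sign changes of the square roots permute its factors transitively, up to sign. Equation (14) gives $\Pi(A-sB)=0$, where

$$A=(r_1^2,\rho_1^2,\dots,\rho_{k-1}^2,d^2/4),\qquad B=(t_1^2,\tau_1^2,\dots,\tau_{k-1}^2,t_k^2).$$

Since $t_1=\tau_1+\dots+\tau_{k-1}+t_k$, we have $\Pi(B)=0$. The entries of $A$ and the last $k$ entries of $B$ are algebraically independent. Thus $(A,B)$ is a generic point of $\mathbb C^{k+1}\times\{\Pi=0\}$. It determines a generic line in $\mathbb P^k$, together with one marked point $B$ of its intersection with the hypersurface.

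The uniform position theorem [26, Ch. III, §1] states that the monodromy group of a generic hyperplane section of an irreducible complex projective curve is the full symmetric group. Apply it to a generic plane section of $\{\Pi=0\}$, which is irreducible by Bertini's theorem. It follows that a generic line meets the hypersurface in $M$ distinct points, with Galois group $S_M$.

Marking one point leaves $S_{M-1}$ on the others. Choosing the vectors $A$ and $B$ over the marked line is a purely transcendental extension, which does not change this group. Hence $\Pi(A-sB)$ has degree $M-1$ in $s$. Its Galois group over $\mathbb Q(A,B)$ contains this monodromy group, and so equals $S_{M-1}$.

The field $\mathbb F$ arises from $\mathbb Q(A,B)$ by adjoining the independent transcendentals $y_g$ and $\tan(\theta_g/2)$, followed by a tower of square roots. An alternating group has no subgroup of index two. So the Galois group over $\mathbb F$ contains the alternating group on $M-1$ letters.

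Consequently $s$ has odd degree $2^{k-1}-1\ge3$ over $\mathbb F$, and it lies in no tower of square roots. For $k\ge4$ the group is not solvable, so $s$ lies in no radical extension.

*Step 4: From the path to $s$.* Let $\theta'$ and $\theta''$ be switching headings at which $\cos\Theta=Hq_0$ and $\cos\Theta=Hq_1$. They are distinct and small, so their directions are independent. The vector $P=p/H$ solves the linear system

$$P\cdot e^{i\theta'}=q_0,\qquad P\cdot e^{i\theta''}=q_1,$$

and $s=1/|P|^2$. If the path were solvable by square roots or by radicals, the same would hold for $s$. Step 3 excludes the former for $k\ge3$ and the latter for $k\ge4$. ∎
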